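# State complexity of rare-switching tracking: the frontier at every tolerance and the arithmetic of the channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric binary Markov signal switches with small probability $r$. It is observed through a fixed memoryless channel with finitely many outputs, each possible under both signal values. We determine, to within an additive constant, how many states a randomized time-homogeneous controller needs to come within a fixed factor $1+\epsilon$ of the causal Bayes error. The answer is $M(\epsilon)\log(1/r)+O(1)$, where $M(\epsilon)$ is the value of a covering problem on the line. For the binary symmetric channel we solve this problem at every $\epsilon>0$, closing the range left open by Petkov. That formula is uniform over bounded tolerances down to a constant multiple of $1/\log(1/r)$. For a general channel, $M(\epsilon)$ stays bounded as $\epsilon\downarrow0$ exactly when the log-likelihood ratios lie in a lattice. For almost every channel with $K$ outputs it grows as $\epsilon^{-(K-1)/(2K)+o(1)}$.

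**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 62B15, 60J10, 11J13.

**Keywords.** finite-memory inference; hidden Markov models; rare transitions; state complexity; comparison of experiments; Diophantine approximation.

## 1 Introduction and results

A tracker of a rarely switching bit must represent log-odds over a range of order $\log(1/r)$. With finitely many states it can represent only some of these values, and each rounding delays its response to the next switch. We determine the resulting exchange between states and error.

The closest work is that of Petkov [1] on the binary symmetric channel. It gives the leading state coefficient in the iterated limit $r\downarrow0$, then $\epsilon\downarrow0$. At fixed $\epsilon$ it gives the coefficient within a class of birth–death counters, and among all controllers when $\epsilon$ is at least a positive threshold $\epsilon^*_\eta$. Below that threshold, both the value and the existence of the coefficient were left open. We remove the threshold, reduce the remainder from $o(\log(1/r))$ to $O(1)$, and treat every finite channel with full support. The use of posterior covers for a converse, and the test point in a wide gap, are taken from [1].

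**Related work on finite memory and change detection.** Hellman and Cover [2] found the optimal finite-state error for a hypothesis that never changes, and Wilson [3] studied optimal finite memory as a model of biased belief. Monte and Said [4] and Chatterjee, Guryev and Hu [5] consider bounded memory when the hidden state changes. The leading order of the Bayes error for rare switching is due to Khasminskii and Zeitouni [6]. Our lattice covers are the counterpart of CUSUM rules with a mismatched score, whose efficiency is governed by the mean score times a Cramér root; see Cooper and Meyn [7]. Feng and Meng [8] bound the memory needed to predict a fixed hidden Markov source as the accuracy increases, which is a different limit from ours.

### 1.1 Model and conventions

Let $S_t\in\{0,1\}$ be a stationary symmetric Markov chain with switching probability $r\in(0,1/2)$. Given this chain, the observations $O_t$ are independent with laws $P_{S_t}$. Throughout, $P_0\ne P_1$ are fixed, strictly positive laws on a finite alphabet.

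A device draws its state $Y_t$ from a time-independent kernel $W(\,\cdot\mid Y_{t-1},O_t)$. Its error $e$ is the MAP error for $S_t$ given $Y_t$ under a stationary law of $(S_t,Y_t)$. As in [1], $e_m$ is the infimum of $e$ over all devices with at most $m$ states and all their stationary laws. With $e_B$ the MAP error given $(O_u)_{u\le t}$, define

$$m_\epsilon=\min\{m:e_m\le(1+\epsilon)e_B\}.$$

For $s\in\{0,1\}$, let $\mathbb E_s$ denote expectation under $P_s$, and put

$$\ell_s=\log\frac{P_s}{P_{1-s}},\qquad D_s=\mathbb E_s\ell_s,\qquad \tau_*=\frac1{D_0}+\frac1{D_1},$$
$$A=\max|\ell_1|,\qquad \Delta=\max\ell_1-\min\ell_1,\qquad L=\log(1/r),\qquad \rho=1-2r.$$

Positive constants $c,C$ may change from line to line. They may depend on the channel, but never on $r$.

The covering problem uses the kernels

$$k_s(u)=\min(1,e^{-u})-\sum_o\min\{P_s(o),e^{-u}P_{1-s}(o)\}.$$

Let $w=\sum_iN_i\delta_{z_i}$ be a positive measure with finitely many atoms, called *centers*, in each bounded interval. We say that $w$ is an *$s$-cover* of a set if, on that set,

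$$F_w(x):=\sum_iN_i\,k_s(z_i-x)\ge1.$$

Let $\mathcal R_s$ be the closure of the set of pairs $(n,\tau)$ for which some periodic $s$-cover of $\mathbb R$ has at most $n$ centers and at most mass $\tau$ per unit length. Define

$$M(\epsilon)=\min\{n_0+n_1:\ (n_s,\tau_s)\in\mathcal R_s,\ \ \tau_0+\tau_1\le(1+\epsilon)\tau_*\}.\tag{1}$$

**Theorem 1** (Universal state count at fixed tolerance)**.** *For every such channel and every fixed $\epsilon>0$,*

$$m_\epsilon=M(\epsilon)L+O(1)\qquad(r\downarrow0).$$

*The function $M$ is finite, convex and strictly decreasing on $(0,\infty)$, and tends to $2/\Delta$ as $\epsilon\to\infty$.*

For the binary symmetric channel of error $\eta\in(0,1/2)$, write $p=1-\eta$, $q=\eta$, $a=\log(p/q)$ and $D=(p-q)a$. For $\epsilon\ge0$, let $b_\epsilon\in[a,2a)$ be the root of

$$b\,(pe^{a-b}-q)=\frac D{1+\epsilon}.$$

**Theorem 2** (Complete frontier for the binary symmetric channel)**.** *For this channel, $M(\epsilon)=2/b_\epsilon$ for every $\epsilon>0$. Moreover, for each $\epsilon_1>0$ there is $C=C(\eta,\epsilon_1)$ such that, for all sufficiently small $r$,*

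$$\left|m_\epsilon-\frac{2L}{b_\epsilon}\right|\le C\qquad\text{whenever}\quad \frac CL\le\epsilon\le\epsilon_1.$$

This contains Theorem 1 of [1] and extends its Theorem 3(i) to all tolerances. It also gives $m_\epsilon\sim2L/a$ along every diagonal $\epsilon(r)\to0$ with $L\epsilon(r)\to\infty$. For $\eta=0.3$ and $\epsilon=1/4$, the coefficient is the upper end of the interval, approximately $[1.77,1.83]$, obtained in [1].

The third result shows that a finite nearly-Bayes coefficient is exceptional. Let $G$ be the additive group generated by the values of $\ell_1$, and let $K$ be its rank.

**Theorem 3** (Arithmetic of the nearly-Bayes coefficient)**.**

*(i) If $K=1$ and $G=h\mathbb Z$ with $h>0$, then $M(\epsilon)\to2/h$ as $\epsilon\downarrow0$. If $K\ge2$, then $M(\epsilon)\to\infty$.*

*(ii) Let $K\ge2$. Suppose that a basis $\vartheta=(\vartheta_1,\dots,\vartheta_K)$ of $G$ satisfies*

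$$|v\cdot\vartheta|\ge c_0\|v\|_\infty^{-\omega}\qquad(0\ne v\in\mathbb Z^K)\tag{2}$$

*for some $c_0>0$ and $\omega\ge K-1$. Put $\kappa=(K-1)/(2\omega+2)$. Then, for small $\epsilon$,*

$$c\,\epsilon^{-\kappa}\le M(\epsilon)\le C\,\epsilon^{-(\omega+2-K)\kappa}.$$

*(iii) For Lebesgue-almost every pair $(P_0,P_1)$ on an alphabet of $K\ge2$ letters,*

$$M(\epsilon)=\epsilon^{-(K-1)/(2K)+o(1)}\qquad(\epsilon\downarrow0).$$

For example, if there are two outputs and the ratio of their log-likelihood ratios is a quadratic irrational, then (2) holds with $\omega=1$, and $M(\epsilon)\asymp\epsilon^{-1/4}$.

The proofs rest on a correspondence between devices and pairs of covers, in which centers are states and mass is error. Sections 3 and 4 establish its two directions with bounded loss. For the binary symmetric channel, a potential carried from center to center accounts for short gaps, which the certificate of [1] could not use. For Theorem 3, we show that the centers of an efficient cover are almost closed under adding log-likelihood ratios.

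## 2 Posterior covers and their density region

With $\chi(u)=\min(1,e^{-u})$, we have $k_s(u)=\chi(u)-\mathbb E_s\chi(u+\ell_s)$. Hence $k_s$ is Lipschitz and $\int k_s=D_s$. The defining formula shows that $0\le k_s\le1$, and that $k_s(u)>0$ exactly when $u+\ell_s$ takes both signs. This happens on an open interval of length $\Delta$ that contains $0$ and lies in $(-A,A)$.

Write $\#w$ for the number of centers and $|w|$ for the mass. Given $\beta\ge0$, the *cost* of $w$ is $|w|+\beta\,\#w$. Put

$$\alpha_s(\beta)=\inf\{\tau+\beta n:(n,\tau)\in\mathcal R_s\}.$$

A cover of an interval still covers it after restriction to its $A$-neighborhood. Conversely, repeating a finite cover of an interval of length $H$ with period $H$ covers the line. Thus every finite $s$-cover of such an interval satisfies

$$|w|+\beta\,\#w\ge\alpha_s(\beta)H.\tag{3}$$

Placing long restrictions of two periodic covers side by side and repeating the result shows that $\mathcal R_s$ is convex. Averaging $F_w\ge1$ over a period gives $\tau\ge1/D_s$ on $\mathcal R_s$.

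**Lemma 4** (Lattice covers)**.** *The following are $s$-covers of $\mathbb R$.*

*(i) The measure $\frac h{D_s-Ch}\sum_{j\in\mathbb Z}\delta_{jh}$, for a suitable $C$ and all small $h>0$. In particular, $\alpha_s(0)=1/D_s$.*

*(ii) The measure $(\mathbb E_sf)^{-1}\sum_{j\in\mathbb Z}\delta_{jb}$, where $b>0$ and $f$ is a bounded integer-valued function of the observation and an independent coin, with $\mathbb E_{1-s}e^{bf}=1$ and $\mathbb E_sf>0$.*

*Proof.* Part (i) is the Riemann sum estimate for $\int k_s$. For (ii), let $J=\lfloor x/b\rfloor$. In the definition of $k_s(jb-x)$, bound each minimum in the sum by its first entry if $j+f\le J$ and by its second entry otherwise. This gives

$$k_s(jb-x)\ge\big[\mathbf 1_{j\le J}-P_s(j+f\le J)\big]+e^{x-jb}\big[\mathbf 1_{j>J}-P_{1-s}(j+f>J)\big].$$

Summed over $j$, the first terms give $\mathbb E_sf$. The second terms give $(1-\mathbb E_{1-s}e^{bf})\sum_{j>J}e^{x-jb}=0$. □

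**Lemma 5** (A price for centers)**.** *The minimum in (1) is attained, and $M$ has the properties stated in Theorem 1. For each $\epsilon>0$ there is $\beta\in(0,\infty)$ with*

$$\alpha_0(\beta)+\alpha_1(\beta)=(1+\epsilon)\tau_*+\beta M(\epsilon).\tag{4}$$

*Every minimizer in (1) satisfies $\tau_s+\beta n_s=\alpha_s(\beta)$ for both $s$.*

*Proof.* Lemma 4(i) makes $M$ finite. Since the regions are closed and convex, the minimum is attained and $M$ is convex. It is clearly nonincreasing.

A periodic cover satisfies $\sum_i\min\{1,N_ik_s(z_i-x)\}\ge1$. Averaging over a period gives $\int\min\{n,\tau k_s\}\ge1$, and this inequality extends to $\mathcal R_s$. As $k_s$ is continuous and vanishes at the ends of its support, it follows that $n>1/\Delta$. On the other hand, every lattice of spacing less than $\Delta$ supports a cover with sufficiently large equal masses. Hence $M(\epsilon)>2/\Delta=\inf M$.

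All subgradients of $M$ are therefore negative, so $M$ is strictly decreasing. Write a subgradient at $\epsilon$ as $-\tau_*/\beta$. For any $(n_s,\tau_s)\in\mathcal R_s$, the subgradient inequality at $\epsilon'=(\tau_0+\tau_1)/\tau_*-1$ yields

$$\sum_s(\tau_s+\beta n_s)\ge(1+\epsilon)\tau_*+\beta M(\epsilon).$$

The case $\epsilon'=0$ follows by increasing $\tau_0$ slightly and taking a limit. A minimizer in (1) gives equality, which proves the remaining claims. □

To shorten a cover while controlling both its count and its mass, we use the theorem of Stromquist and Woodall [9]. It states that, for $j\ge2$ nonatomic probability measures on a circle and any $\theta\in[0,1]$, some union of at most $j-1$ arcs has measure $\theta$ under all of them.

**Lemma 6** (Covers of a prescribed length)**.** *Let $\beta>0$, and let $(n,\tau)\in\mathcal R_s$ satisfy $\tau+\beta n=\alpha_s(\beta)$. There is $C$ such that, for every $H\ge1$, some $s$-cover $w$ of $[0,H]$ has*

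$$\#w\le nH+C,\qquad |w|\le\tau H+C,$$

*and has mass at most $C$ on each unit interval.*

*Proof.* **Local bounds.** Take a sequence of periodic covers with densities at most $n+o(1)$ and $\tau+o(1)$. By passing to multiples, assume that each period exceeds $H$. Split a period into equal half-open cells of length between $1$ and $2$.

Since $k_s$ is positive near $0$, the $A$-neighborhood of a cell has a cover, supported in that neighborhood, of cost at most a constant $C_0$. Whenever a cell has cost greater than $2C_0$, replace its centers by such a patch. The result still covers the line.

This operation saves at least half the cost of the replaced cells. The cost per unit length cannot fall below $\alpha_s(\beta)$, so the replaced cells have cost $o(1)$ per unit length. Both densities therefore increase by at most $o(1)$. In addition, every unit interval now has cost at most a constant independent of $H$. Fix a term of the sequence whose densities are at most $n+1/H$ and $\tau+1/H$.

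**Cutting.** On the circle formed by one period, consider length, the counting measure of the centers, and the mass measure. Spread each atom of the last two uniformly over a unit interval centered at it. By [9], there are at most two arcs, of total length $H$, with spread count at most $nH+1$ and spread mass at most $\tau H+1$.

Lift the arcs to intervals and restrict the cover to the $A$-neighborhood of each. By the local bounds, this adds only a constant to the count and to the mass. Translate the two restricted covers so that their intervals fill $[0,H]$, and add them. □

## 3 Posterior-covering converse with bounded remainder

Let $\mu=(\mu_0,\mu_1)$ be a pair of probability vectors on a finite set, with states of zero mass under both omitted. Put

$$\nu_s=(1-r)\mu_s+r\mu_{1-s},\qquad z_i=\log\frac{\nu_1(i)}{\nu_0(i)}\in(-L,L),\qquad \Phi_\mu(x)=\sum_i\min\{\mu_1(i),e^x\mu_0(i)\}.$$

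Define $\Phi$ in the same way for other pairs. The vectors $\mu_s$ are the stationary laws of $Y_t$ given $S_t=s$ for the kernel $W$ exactly when

$$\mu_s(j)=\sum_{i,o}\nu_s(i)P_s(o)W(j\mid i,o)\qquad(s=0,1).$$

In that case $2e=\Phi_\mu(0)$. Since $\nu_0-\nu_1=\rho(\mu_0-\mu_1)$, the quantity $T=r^{-1}\sum_i\min\{\nu_0(i),\nu_1(i)\}$ equals $2+2\rho e/r$. Hence

$$2e/r\le T\le2e/r+2.\tag{5}$$

We use Blackwell's theorem for two hypotheses [10]. For finite pairs $\xi$ and $\mu$, a single Markov kernel carries $\xi_s$ to $\mu_s$ for both $s$ if and only if $\Phi_\xi\le\Phi_\mu$ on $\mathbb R$.

**Lemma 7** (Stationarity criterion)**.** *The pair $\mu$ is stationary for some device on its state set if and only if*

$$\sum_i\nu_1(i)k_1(z_i-x)\ge\Phi_\nu(x)-\Phi_\mu(x)\qquad(x\in\mathbb R).\tag{6}$$

*For every pair $\mu$,*

$$r(1+e^x)(\mu_0-\mu_1)\{i:z_i\le x\}\le\Phi_\nu(x)-\Phi_\mu(x)\le r(1+e^x).\tag{7}$$

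*Proof.* For $\xi_s=\nu_s\otimes P_s$, the left side of (6) equals $\Phi_\nu(x)-\Phi_\xi(x)$. Blackwell's theorem gives the first claim.

Next, $\Phi_\mu(x)$ is the minimum of $\mu_1(J)+e^x\mu_0(J^c)$ over sets $J$ of states. Replacing $\mu$ by $\nu$ changes this expression by exactly $r(1+e^x)(\mu_0-\mu_1)(J)$. The minimizer for $\nu$, namely $J=\{i:z_i\le x\}$, gives the lower bound in (7). A minimizer for $\mu$ gives the upper bound. □

**Proposition 8** (Converse)**.** *For each $\beta_1\ge0$ there is $C$ such that, for all small $r$ and all $\beta\in[0,\beta_1]$, every stationary device with at most $m$ states satisfies*

$$\frac{2e}r+\beta m\ge\big(\alpha_0(\beta)+\alpha_1(\beta)\big)L-C.$$

*The constant $C$ and the threshold for $r$ do not depend on $m$.*

*Proof.* Put $\lambda=\alpha_0(\beta_1)+\alpha_1(\beta_1)$. By (5) we may assume $T\le\lambda L$.

**An approximate cover.** Define a measure on $(0,L)$ by

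$$w=\sum_{z_i<0}\frac{\nu_1(i)}r\,\delta_{z_i+L}.$$

Let $0\le y\le L-A$, $x=y-L$ and $J=\{i:z_i\le x\}$. States with $z_i\ge0$ contribute nothing to (6) at $x$. Also $(\mu_0-\mu_1)(J)\ge(\nu_0-\nu_1)(J)\ge0$. Thus (6) and (7) give

$$F_w(y)\ge(\nu_0-\nu_1)(J)\ge1-rT-\nu_0\{i:x<z_i<0\}=1-rT-\int_{(y,\infty)}e^{-u}\,w(du).\tag{8}$$

**Choice of a starting point.** As in the rising sun lemma, let $y_0\in[0,L]$ maximize $w([0,y])-\lambda y$ over $y\ge0$. Then

$$w([0,y_0])\ge\lambda y_0,\qquad w((y_0,y_0+v])\le\lambda v\quad(v\ge0).$$

Integration by parts gives $\int_{(y_0,\infty)}e^{-(u-y_0)/2}w(du)\le2\lambda$. Consequently, for $y_0\le y\le L-A$, (8) implies

$$F_w(y)\ge1-\psi(y),\qquad \psi(y):=rT+2\lambda e^{-(y-y_0)/2}.$$

**Repairing the deficit.** Choose a constant $C_1\ge A$ with $2\lambda e^{-C_1/2}\le1/4$. For small $r$ we have $rT\le1/4$, so $\psi\le1/2$ on $I=[y_0+C_1,L-A]$. Put

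$$w'(du)=\mathbf 1_{u>y_0}\big(1+2\psi(u-A)\big)\,w(du).$$

A center contributing at $y\in I$ lies in $(y_0,y+A)$. Since $\psi$ is decreasing,

$$F_{w'}(y)\ge(1+2\psi(y))(1-\psi(y))\ge1.$$

The added mass is at most $2rT^2+8\lambda^2e^{A/2}$, which is bounded. By (3),

$$w((y_0,\infty))+\beta\,\#w\ge\alpha_1(\beta)(L-A-y_0-C_1)-C.$$

This also holds trivially if $I$ has no interior. Adding $w([0,y_0])\ge\lambda y_0\ge\alpha_1(\beta)y_0$ shows that $w$ has cost at least $\alpha_1(\beta)L-C$.

Exchange the hidden labels and repeat the argument for the states with $z_i>0$. The two measures together have at most $m$ centers and mass at most $T$. Now apply (5). □

## 4 A controller witness for any pair of covers

**Proposition 9** (Realization)**.** *For each $B$ there is $C$ such that the following holds for all sufficiently small $r$. For $s=0,1$, let $w_s$ be a finite $s$-cover of $[0,L]$ with mass at most $B$ on each unit interval. Then some stationary device has at most $\#w_0+\#w_1+C$ states and*

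$$2e/r\le|w_0|+|w_1|+C.$$

*Proof.* **Strengthening the covers.** Choose $\zeta\in(0,1]$ and $\underline k>0$ such that both kernels are at least $\underline k$ on $[-\zeta,\zeta]$. Let $y_*>1$ be a constant to be fixed below. Define $v_s$ as the sum of two measures:

- the restriction of $w_s$ to $(y_*,L+A]$, multiplied by $1+e^{y+A-L}$ at position $y$;
- atoms of mass $2/\underline k$ at $y_*+j\zeta$, for $0\le j\le\lceil A/\zeta\rceil$.

The first measure gives $F\ge1+e^{y-L}$ on $[y_*+A,L]$. The second gives $F\ge2$ on $[y_*-\zeta,y_*+A]$. Hence

$$F_{v_s}(y)\ge1+e^{y-L}\qquad(y_*-\zeta\le y\le L).\tag{9}$$

Moreover $|v_s|\le|w_s|+C$, and the mass of $v_s$ on a unit interval is bounded independently of $y_*$ and $r$. Fix $y_*$ so large that

$$\int e^{-y}v_s(dy)\le\tfrac14,\qquad e^{y_*}-2\ge e^{y_*-\zeta}.$$

**States and normalization.** Add a mass $N_s$ to $v_s$ at $y_*$. For each $s$ and each atom $N\delta_y$ of the resulting measure, create a state $i$ with

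$$\nu_s(i)=rN,\qquad \nu_{1-s}(i)=Ne^{-y}.$$

Both vectors have total mass one precisely when

$$e^{-y_*}N_s+rN_{1-s}=1-\int e^{-y}v_s(dy)-r|v_{1-s}|\qquad(s=0,1).$$

For small $r$ the right sides lie in $[2/3,1]$, so this system has a solution with $0<N_s\le e^{y_*}$.

Put $\mu_s=((1-r)\nu_s-r\nu_{1-s})/\rho$, so that $\nu_s=(1-r)\mu_s+r\mu_{1-s}$. For small $r$, every state has $|z_i|\le L-y_*$. Therefore the $\mu_s$ are positive probability vectors, and for both $s$

$$\frac{\mu_s(i)}{\mu_{1-s}(i)}\ge\frac{\nu_s(i)}{\nu_{1-s}(i)}-\frac r{1-r}\ge r(e^{y_*}-2)\ge e^{y_*-\zeta-L}.$$

**Stationarity.** If $x\le y_*-\zeta-L$, then $\Phi_\mu(x)=e^x\ge\Phi_\nu(x)$, so (6) holds. If $y_*-\zeta-L\le x\le0$, the left side of (6) is at least $rF_{v_1}(x+L)$. Then (6) follows from (9) and the upper bound in (7).

Exchanging the hidden labels replaces every function $\Phi(x)$ by $e^x\Phi(-x)$. The same argument with $v_0$ therefore proves (6) for $x\ge0$. Lemma 7 supplies a device, and (5) gives

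$$2e/r\le T\le|v_0|+|v_1|+N_0+N_1.\qquad\square$$

## 5 The Bayes scale and the matched state count

The leading term in the next statement is classical [6]. We derive it here because we need a bounded remainder.

**Proposition 10** (Bayes scale)**.** *As $r\downarrow0$, $\;2e_B/r=\tau_*L+O(1)$.*

*Proof.* We first check that $e_B=\inf_me_m$. Devices storing the last $j$ observations have errors tending to $e_B$, by martingale convergence.

Conversely, given $S_{-j}$, the state $Y_{-j}$ of a stationary device is independent of the later signal and observations. Its error is therefore at least the MAP error for $S_0$ given $(S_{-j},O_{-j+1},\dots,O_0)$. The log-odds for this record obey the same recursion as those for the infinite past. The prediction step

$$z\mapsto\log\frac{(1-r)e^z+r}{re^z+1-r}$$

takes values in $[-L,L]$ and is $\rho$-Lipschitz, and the observation step adds the same number to both. The two log-odds thus differ by at most $2L\rho^{j-1}$. Letting $j\to\infty$ gives $e\ge e_B$.

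Proposition 8 with $\beta=0$ now gives the lower bound. For the upper bound, restrict the covers of Lemma 4(i) to $[-A,L+A]$ and apply Proposition 9. Their mass on unit intervals is bounded uniformly in small $h$, so we may let $h\downarrow0$ at fixed $r$. □

*Proof of Theorem 1.* The properties of $M$ were proved in Lemma 5. Fix $\epsilon$ and take $\beta$ from that lemma. If $e_m\le(1+\epsilon)e_B$, then Propositions 8 and 10 and identity (4) give

$$\beta m\ge\big(\alpha_0(\beta)+\alpha_1(\beta)-(1+\epsilon)\tau_*\big)L-C=\beta M(\epsilon)L-C.$$

For the upper bound, let $H_0$ be a constant. Apply Lemma 6 to a minimizer in (1) to cover $[0,L-H_0]$ for each $s$. Cover $[L-H_0,L]$ using a fixed lattice from Lemma 4(i) with mass density at most $(1+\epsilon/2)/D_s$. Proposition 9 gives a device with at most $M(\epsilon)L+C(1+H_0)$ states and

$$2e/r\le(1+\epsilon)\tau_*L-\tfrac12\epsilon\tau_*H_0+C,$$

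where $C$ does not depend on $H_0$. For a large enough $H_0$, Proposition 10 shows that $e\le(1+\epsilon)e_B$. □

## 6 The complete frontier for the binary symmetric channel

Here $k_0=k_1=k$, $A=a$ and $D_0=D_1=D$. Put $d=p-q$, and for $a\le b<2a$ define

$$\upsilon(b)=\frac1{pe^{a-b}-q},\qquad \beta(b)=b\upsilon'(b)-\upsilon(b).$$

With $y=pe^{a-b}$ we have $\upsilon''=y(y+q)/(y-q)^3>0$, so $\beta$ is increasing. Also $\beta(a)=(ap-d)/d^2>0$, because $\log(p/q)>1-q/p$.

The function $\upsilon(b)/b$ increases from $1/D$ to infinity, with derivative $\beta(b)/b^2\ge\beta(a)/(4a^2)$. Thus $b_\epsilon$, which solves $\upsilon(b)/b=(1+\epsilon)/D$, is well defined and Lipschitz in $\epsilon\ge0$.

Let $f=-1$ on the output unfavorable to $s$. On the favorable output, let $f=1$ with probability $e^{a-b}$ and $f=0$ otherwise. Then $\mathbb E_{1-s}e^{bf}=1$ and $\mathbb E_sf=1/\upsilon(b)$. By Lemma 4(ii),

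$$\upsilon(b)\sum_{j\in\mathbb Z}\delta_{jb}\tag{10}$$

is a cover. The next lemma shows that no irregular arrangement of centers does better.

**Lemma 11** (Optimality of equal spacing)**.** *For $a\le b<2a$, $\;\alpha_s(\beta(b))=\upsilon'(b)$.*

*Proof.* Write $\alpha=\upsilon'(b)$ and $\beta=\beta(b)$. The cover (10) has cost $\alpha$ per unit length, so only the lower bound is needed. Convexity gives

$$\upsilon(h)\ge\alpha h-\beta\qquad(a\le h<2a).\tag{11}$$

Take a periodic cover with ordered centers $z_j$, masses $N_j$, and densities $n$ and $\tau$.

**A potential that is convex between centers.** Set

$$g(u)=p\chi(u)-q\chi(u-a)=\big(p\min(1,e^{-u})-q\big)_+.$$

Then $g=d$ on $(-\infty,0]$, $g=0$ on $[a,\infty)$, and $k(u)=g(u)-g(u+a)$. Define the locally finite sum

$$U(x)=\sum_iN_i\big[g(z_i-x)-g(z_i)\big].$$

It satisfies

$$U(x+a)-U(x)=F_w(x+a)\ge1,\qquad U(x)/x\to d\tau\quad(x\to\infty).$$

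On $[z_j,z_{j+1}]$, the terms with $i\le j$ are constant. Each remaining term is $N_i(pe^{x-z_i}-q)_+$ up to a constant. Hence $U$ is convex on this interval.

Put

$$\Psi_j=U(z_j)/d-\alpha z_j+\beta j.$$

We claim that every $j$ has an index $i>j$ with $\Psi_i\ge\Psi_j$. Let $h=z_{j+1}-z_j$.

**Short gaps.** Suppose $h\le a$. Choose $i$ with $z_i\le z_j+a<z_{i+1}$; then $i\ge j+1$. Write $z_j+a=(1-\theta)z_i+\theta z_{i+1}$. Convexity on $[z_i,z_{i+1}]$ gives

$$(1-\theta)U(z_i)+\theta U(z_{i+1})\ge U(z_j+a)\ge U(z_j)+1.$$

Both indices exceed $j$ and $\beta>0$, so

$$(1-\theta)\Psi_i+\theta\Psi_{i+1}-\Psi_j\ge\frac1d-\alpha a+\beta=\upsilon(a)-\alpha a+\beta\ge0.$$

One of $i$ and $i+1$ therefore satisfies the claim.

**Wide gaps.** Suppose $h>a$. For $u,v\ge0$ we have $d\,g(u+v)\le g(u)g(v)$. Indeed, the left side vanishes if $u+v\ge a$, and otherwise the difference of the two sides is $pq(1-e^{-u})(1-e^{-v})$.

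Following [1], test the cover at $z_j+a$. Only centers with $i>j$ contribute, and $k=g$ on $[0,\infty)$. Thus

$$1\le\sum_{i>j}N_i\,g(z_i-z_{j+1}+h-a)\le\frac{g(h-a)}d\sum_{i>j}N_i\,g(z_i-z_{j+1})=\frac{g(h-a)}d\big[U(z_{j+1})-U(z_j)\big].$$

The last equality uses $g(z_i-z_j)=0$ for $i>j$. It follows that $h<2a$ and $[U(z_{j+1})-U(z_j)]/d\ge\upsilon(h)$. By (11), $\Psi_{j+1}\ge\Psi_j$.

**Iteration.** The claim produces indices tending to infinity along which $\Psi_j$ is bounded below. Since $\Psi_j/z_j\to\tau-\alpha+\beta n$, we conclude that $\tau+\beta n\ge\alpha$. □

*Proof of Theorem 2.* Let $0<\epsilon\le\epsilon_1$, $b=b_\epsilon$ and $\beta=\beta(b)$. Then $\beta$ lies in the fixed interval $[\beta(a),\beta(b_{\epsilon_1})]\subset(0,\infty)$. If $e_m\le(1+\epsilon)e_B$, Lemma 11 and Propositions 8 and 10 give

$$\beta m\ge2\upsilon'(b)L-\frac{2\upsilon(b)}bL-C=\frac{2\beta L}b-C,$$

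uniformly in $\epsilon$. This proves the lower bound.

For the upper bound, suppose $\epsilon'=\epsilon-C_0/L\ge0$. Restrict (10), with spacing $b_{\epsilon'}$, to $[-a,L+a]$ and use it for both values of $s$. Proposition 9 gives a device with

$$m\le\frac{2L}{b_{\epsilon'}}+C,\qquad \frac{2e}r\le\frac{2(1+\epsilon)L}D-\frac{2C_0}D+C.$$

Here $C$ depends only on $\eta$ and $\epsilon_1$. By Proposition 10, a sufficiently large $C_0$ ensures $e\le(1+\epsilon)e_B$. The Lipschitz property gives $2L/b_{\epsilon'}\le2L/b_\epsilon+O(1)$.

Finally, comparison with Theorem 1 at fixed $\epsilon$ identifies $M(\epsilon)=2/b_\epsilon$. □

*Remark.* By inequality (6) of [1], the constant-acceptance counters defined there also attain the two bounds in the last display. In the range of Theorem 2, they are therefore within a bounded number of states of the optimum over all controllers.

## 7 The nearly-Bayes coefficient for a general channel

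Fix $s$ and a periodic $s$-cover $w$, with center set $\mathcal Z$ and densities $n$ and $\tau$. Its *excess* $\gamma=D_s\tau-1$ is the mean of the nonnegative function $F_w-1$. For a function $\varphi$ with the same period, let $\langle w,\varphi\rangle$ be its $w$-integral per unit length. Let

$$X_t=\sum_o\mathcal N_o\,\ell_s(o),$$

where the $\mathcal N_o$ are independent Poisson variables with means $tP_s(o)$.

**Lemma 12** (Approximate invariance of the centers)**.** *For $0<\sigma\le1$, the function $\pi(z)=\Pr\{\operatorname{dist}(z+X_t,\mathcal Z)\ge\sigma\}$ satisfies*

$$\langle w,\pi\rangle\le4t\gamma/\sigma^2.$$

*Proof.* Let $\varphi$ be smooth, with the period of $w$. For large $R$, the integral $\int_{-\infty}^R\chi(z-x)(\varphi''+\varphi')(x)\,dx$ equals $\varphi'(R)+\varphi(R)-\varphi(z)$. Therefore

$$\mathbb E_s\varphi(z+\ell_s)-\varphi(z)=\int k_s(z-x)(\varphi''+\varphi')(x)\,dx.$$

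Apply this to $\varphi_t(z)=\mathbb E\varphi(z+X_t)$, for which the left side is $\partial_t\varphi_t(z)$. Since $\varphi_t''+\varphi_t'$ has mean zero,

$$\frac d{dt}\langle w,\varphi_t\rangle=\operatorname{mean}\big[(F_w-1)(\varphi_t''+\varphi_t')\big]\le\gamma\sup(\varphi''+\varphi').$$

Now take $\varphi=\min\{\operatorname{dist}(\cdot,\mathcal Z)^2,\sigma^2\}$. It vanishes on $\mathcal Z$, and it satisfies $|\varphi'|\le2$ and $\varphi''\le2$ in the sense of distributions. Mollifying and passing to the uniform limit gives $\langle w,\varphi_t\rangle\le4t\gamma$. Finally, $\varphi_t\ge\sigma^2\pi$. □

**Lemma 13** (Counting centers)**.** *Let $I$ be a bounded interval. Suppose that $z+I$ contains at least $Q$ centers for every center $z$ outside a periodic exceptional set of mass at most $\xi$ per unit length. Then*

$$n(|I|+2A)\ge Q(1-2A\xi).$$

*Proof.* Since $k_s\le1\le F_w$, every interval $[x-A,x+A]$ has mass at least one. By Markov's inequality, the points $x$ for which all its centers are exceptional have density at most $2A\xi$. For every other $x$, the interval $x+I+[-A,A]$ contains at least $Q$ centers. Average over $x$. □

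*Proof of Theorem 3.* A minimizer in (1) has $\tau_s-1/D_s\le\epsilon\tau_*$ for both $s$. To bound $M(\epsilon)$ below, it therefore suffices to bound $n$ below for periodic covers with $\gamma\le C\epsilon$.

**Part (i).** Let $\mathcal E$ be a finite set of atoms of the law of $X_1$, each of probability at least $\pi_0>0$. Choose $\sigma\le1$ smaller than half their least separation. Call a center $z$ exceptional if some point of $z+\mathcal E$ is at distance at least $\sigma$ from $\mathcal Z$.

By Lemma 12, the exceptional mass is at most $4\gamma/(\pi_0\sigma^2)$ per unit length. Every other center has $|\mathcal E|$ distinct centers within distance one of $z+\mathcal E$. Lemma 13, applied for both $s$, gives

$$\liminf_{\epsilon\downarrow0}M(\epsilon)\ge2\min_s\ \sup_{\mathcal E}\frac{|\mathcal E|}{\operatorname{diam}\mathcal E+2A+2}.$$

The atoms of $X_1$ are the nonnegative integer combinations of the values of $\ell_s$.

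If $G=h\mathbb Z$, these values have both signs, so their combinations fill $h\mathbb Z$. Long runs of consecutive multiples of $h$ give the lower bound $2/h$. Lemma 4(ii), with $b=h$ and $f=\ell_s/h$, gives $(1/h,1/D_s)\in\mathcal R_s$. Hence $M(\epsilon)\le2/h$ for every $\epsilon$.

If $K\ge2$, choose two rationally independent values of $\ell_s$. Their combinations with coefficients in $\{0,\dots,J-1\}$ form a set of size $J^2$ and diameter at most $2AJ$. The supremum is then infinite.

**Part (ii), lower bound.** Let $t$ be large. By Chebyshev's inequality, the event

$$\Omega=\{|\mathcal N_o-tP_s(o)|\le2\sqrt t\ \text{ for all }o\}$$

has probability at least $3/4$. On this event, $|X_t-tD_s|\le C\sqrt t$.

Choose $K$ outputs whose values of $\ell_s$ are rationally independent, and condition on the counts of the other outputs. By (2), distinct values of the $K$ chosen counts that are compatible with $\Omega$ give values of $X_t$ at least $2\sigma$ apart, where $\sigma=ct^{-\omega/2}$. Each vector of chosen counts has probability at most $Ct^{-K/2}$. Thus

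$$\Pr(\Omega,\ |X_t-y|<\sigma)\le Ct^{-K/2}\qquad(y\in\mathbb R).\tag{12}$$

Call a center $z$ exceptional if $\pi(z)>1/4$. Lemma 12 bounds the exceptional mass density by $Ct^{\omega+1}\epsilon$. This is at most $1/(4A)$ for $t=c'\epsilon^{-1/(\omega+1)}$, with a small constant $c'$.

For any other center $z$, there is probability at least $1/2$ that $\Omega$ holds and $z+X_t$ is within distance less than $\sigma$ of a center. By (12), at least $ct^{K/2}$ centers lie within $C\sqrt t$ of $z+tD_s$. Lemma 13 gives

$$n\ge ct^{(K-1)/2}\ge c\,\epsilon^{-\kappa}.$$

**Part (ii), upper bound.** We may assume $\vartheta_1>0$. For $N\ge2$, Dirichlet's simultaneous approximation theorem [11] gives an integer vector $\mathbf j=(j,j_2,\dots,j_K)$ with $1\le j\le N$ and $|j\vartheta_i/\vartheta_1-j_i|\le N^{-1/(K-1)}$. Put $h=\vartheta_1/j$. Then

$$\|\vartheta-h\mathbf j\|_\infty\le\delta:=\vartheta_1N^{-1/(K-1)}/j.$$

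The usual transference argument bounds $j$ from below. The vectors $v\in\{0,\dots,Q\}^K$ give at most $CQj$ values of $v\cdot\mathbf j$. By the pigeonhole principle, some nonzero integer vector $v$ has $v\cdot\mathbf j=0$ and $\|v\|_\infty\le Cj^{1/(K-1)}$. For this vector, (2) gives $c_0\|v\|_\infty^{-\omega}\le K\|v\|_\infty\delta$. Hence $j\ge cN^{1/(\omega+2-K)}$, and

$$\delta^2\le CN^{-1/((\omega+2-K)\kappa)}.\tag{13}$$

Each $\ell_s(o)$ is a fixed integer combination of the $\vartheta_i$. There is thus an integer-valued $f$ with $hf=\ell_s+O(\delta)$.

The function $u\mapsto\mathbb E_{1-s}e^{(1+u)hf}$ equals $1+O(\delta)$ at $u=0$. For small $\delta$, its derivative is at least $D_s/2$ on a fixed neighborhood of $0$. It therefore takes the value $1$ at some $u=O(\delta)$.

Put $b=(1+u)h$. Then $bf-\ell_s=O(\delta)$ and $\mathbb E_se^{bf-\ell_s}=1$. Expanding the exponential gives

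$$b\,\mathbb E_sf=D_s+O(\delta^2).$$

Lemma 4(ii) now gives a cover with at most $CN$ centers and mass at most $(1+C\delta^2)/D_s$ per unit length. By (13), taking $N$ to be a large constant times $\epsilon^{-(\omega+2-K)\kappa}$ makes these covers feasible in (1).

**Part (iii).** For $0\ne v\in\mathbb Z^K$, the points $\vartheta$ of a fixed bounded set with $|v\cdot\vartheta|<\|v\|_\infty^{-\omega}$ have measure $O(\|v\|_\infty^{-\omega-1})$. This is summable over $v$ when $\omega>K-1$. By the Borel–Cantelli lemma, almost every $\vartheta\in\mathbb R^K$ has rationally independent coordinates and satisfies (2) for every $\omega>K-1$.

The map $(P_0,P_1)\mapsto(\ell_1(o))_o$ is a submersion where $P_0\ne P_1$. Indeed, the range of its differential is the sum of the two distinct hyperplanes $\{u:\mathbb E_0u=0\}$ and $\{u:\mathbb E_1u=0\}$. Preimages of null sets are therefore null. Apply (ii) and let $\omega\downarrow K-1$. □

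## 8 Scope and open questions

The channel is fixed, finite and of full support throughout, and the constants are not uniform as it degenerates. For the binary symmetric channel, the lower bound in Theorem 2 holds for all $0<\epsilon\le\epsilon_1$, but the matching upper bound is proved only for $\epsilon\ge C/L$.

For other channels, Theorem 1 identifies $M(\epsilon)$ variationally. We give no closed form and do not claim that equally spaced centers are optimal. Theorem 3 takes $r\downarrow0$ before $\epsilon\downarrow0$, and the two exponents in its part (ii) agree only when $\omega=K-1$. Deterministic controllers and hidden chains with more than two states are not treated.
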